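# Static Schedules for Join-Aggregate Queries Are Nearly Optimal Under Every Data Allocation

Claude

*Autonomous unpublished manuscript*

The best allocation of a distributed database depends on the processing schedules of its queries, and the best schedules depend on the allocation. It is shown that for join-aggregate queries under bag semantics this circularity can be removed at the loss of a constant factor.

For every such query one deterministic schedule is constructed, without reference to the network or the allocation. In every network and under every allocation, its worst-case total transmission cost is within a constant factor of that of the best randomized, interactive algorithm designed for that allocation. With suitable routing the same holds for response time. Fragments may be subject to cardinality bounds, keys, frequency bounds, and histogram bounds. The factor depends only on the number of fragments in the query and the number of constraints per fragment. Multiplicities are word-sized integers, local computation is not charged, and a query reads one copy of each fragment.

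The optimal cost is characterized by certain matrix ranks. Given these ranks, a replicated allocation and its schedules can be chosen together within a constant factor of the optimum on uniform and tree networks, and within a logarithmic factor on arbitrary networks.

Categories and Subject Descriptors: C.2.4 [**Computer-Communication Networks**]: Distributed Systems; H.2.2 [**Database Management**]: Physical Design; H.2.4 [**Database Management**]: Systems

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Allocation, communication complexity, distributed query processing, matrix rank

## 1. INTRODUCTION

The traffic in a distributed database is determined by two decisions: where the fragments are stored, and how each query is processed. Neither decision seems possible before the other. Moving one fragment may change the best join order, the usefulness of a semijoin, and the size of every intermediate result.

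Apers [2] distinguished two ways of dealing with this. With *dynamic* schedules, every query is optimized again for every allocation considered. With *static* schedules, a query is planned once, as if all its fragments were at different sites, and an allocation merely removes the transmissions that become local. The static approach turns allocation into a graph problem. The dynamic approach measures the cost that one actually wants to minimize, but may be too expensive to carry out. How much has to be lost by the static approach was not determined.

In this paper we show that, if the static schedule is chosen well, the loss is bounded by a factor that depends neither on the size of the database nor on the network. This holds for select-project-join queries with arbitrary predicates, grouping, and COUNT or SUM, under bag semantics. It also holds for bag unions, and for self-joins of fragments constrained only in cardinality. Costs are taken in the worst case over the databases that satisfy the stated constraints, and only transmissions are charged.

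The comparison is not limited to the plans of a query optimizer. The competing schedule may use any coding, randomization, interaction, and computation at intermediate sites. The result therefore also determines, up to a constant factor, the communication complexity of each of these queries in each network under each allocation.

Our schedule uses linear algebra and is not a relational algebra plan. Its constant is large and its local computations are heavy. Its purpose is to establish that a fixed weighted graph is the right cost model for allocation.

Section 2 reviews earlier work. Section 3 gives the model and the main theorem. The static schedule is constructed in Section 4, and the matching lower bounds follow in Section 5. Section 6 treats other classes of queries, and Section 7 returns to the allocation problem.

## 2. EARLIER RESEARCH ON ALLOCATION AND ON THE COST OF DISTRIBUTED QUERIES

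In the file allocation models of Chu [9] and Casey [5] a request concerns one file, so no schedule has to be chosen. Apers [2] introduced transmissions between fragments, the processing-schedules graph, and the distinction studied here. His dynamic algorithms consult a query optimizer for many different allocations.

Tiwari [18] and Chattopadhyay, Radhakrishnan, and Rudra [7] obtained lower bounds on total communication by adding up two-party bounds over cuts of the network. Chattopadhyay, Langberg, Li, and Rudra [6] gave a corresponding reduction for the number of rounds. We use both techniques.

The closest work on queries is by Langberg, Li, Mani Jayaraman, and Rudra [14]. They bound the number of rounds for sum-product queries in arbitrary networks, within polylogarithmic factors when arity and degeneracy are bounded. They also cover Boolean queries, which we do not. Their relations have a common size bound, and their lower bounds concern a worst-case assignment of relations to sites. Such bounds cannot tell a good allocation from a bad one. In the parallel model of [3], relations are spread over many servers and the load per server is minimized, which is a different objective.

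Abelson [1] showed that the rank of the mixed Hessian of a smooth function is a lower bound on the number of smooth messages that two processors need to evaluate it; see also [4, 15].

Our algebraic tool comes from the study of tensor ranks. Cohen and Moshkovitz [10] decompose a tensor by differentiating a rank factorization, and Moshkovitz and Zhu [16] develop this into a Schur complement for tensors. Lemma 2 below is an adaptation of their identity. What we add is its use with sparse private inputs, and a recursion that respects a separate transmission budget for every pair of fragments at once.

## 3. QUERIES, SCHEDULES, AND THEIR COST

### 3.1 Fragments and Queries

We fix integers $d,c\ge1$. A word has $w$ bits, where $w$ is at least a constant depending on $d$ and $c$.

A query reads fragments $1,\dots,d$. Fragment $g$ takes its tuples from a universe $U_g$, and the result takes its tuples from $U_0$. Each universe has at most $2^w$ elements. As in [12], the contents of fragment $g$ are given by an *annotation* $x_g:U_g\to\{0,\dots,2^w-1\}$, which represents a multiplicity or a value to be summed. The tuples present are those in the support of $x_g$.

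A *join-aggregate query* has the result

$$y(t_0)=\sum_{t_1,\dots,t_d}T(t_0,t_1,\dots,t_d)\,x_1(t_1)\cdots x_d(t_d),\qquad t_0\in U_0,$$

where $T$ is any table of integers of absolute value at most $2^w$. For a select-project-join query or a grouped COUNT, the entry is 1 if $t_1,\dots,t_d$ satisfy the predicate and produce $t_0$, and 0 otherwise. For a SUM the 1 is replaced by the summand.

A *counting constraint* divides $U_g$ into groups and bounds the number of tuples present in each group. A cardinality bound has a single group. A key has one group per key value, with bound 1. Bounds on the frequency of an attribute value, or on the buckets of a histogram, have the same form.

Each fragment has at most $c$ counting constraints. A subset of $U_g$ is *legal* if it satisfies them, and every subset of $U_0$ is legal. A database is legal if all its supports are. Subsets of legal sets are legal.

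### 3.2 Dynamic and Static Schedules

A *network* is a connected undirected graph with at most $2^w$ sites. Each link has a positive length and a positive integer capacity. In one round a link can carry, in each direction, as many words as its capacity.

Let $E=\{0,\dots,d\}$. We call its elements *virtual sites*. An *allocation* $\sigma$ maps $E$ to the sites, with $\sigma(0)$ the result site. We write $\operatorname{dist}(g,h)$ for the distance between $\sigma(g)$ and $\sigma(h)$.

A *dynamic schedule* is any synchronous distributed algorithm, designed for the given network and allocation, in which the result site outputs $y$ with probability at least $2/3$ on every legal database. The sites share random bits. Initially a site knows nothing about the contents of fragments stored elsewhere, apart from their constraints. To keep the timing of a message from carrying unlimited information, we allow at most $2^{3w}$ rounds.

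Sending a word over a link costs the length of that link. The *total transmission cost* of a schedule is its largest expected cost on a legal database. Its *response time* is its largest number of rounds.

A *static schedule* is an algorithm for the virtual sites with a fixed list of transmissions, each with a fixed sender, receiver, and number of words. It depends only on the query and the constraints. Under an allocation each transmission is routed through the network, and it is free if both ends are at one site.

The problem is the following.

> *Given a query and its constraints, find one static schedule that is nearly as good as the best dynamic schedule in every network and under every allocation.*

### 3.3 The Rank Graph of a Query

Fix a prime $p$ with $2^{4dw}<p<2^{4dw+1}$, and let $\mathbb F$ be the field with $p$ elements. A field element occupies $4d+1$ words. Since $|y(t_0)|\le2^{(2d+1)w}<p/2$, it suffices to compute $y$ over $\mathbb F$. We regard $T$ as a multilinear form $T(x_0,\dots,x_d)$ in vectors $x_g\in\mathbb F^{U_g}$, and write $1_t$ for the unit vector of a tuple $t$.

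Take distinct $e,f\in E$ and put $H=E\setminus\{e,f\}$. Fixing vectors $z=(z_g)_{g\in H}$ leaves a bilinear form in positions $e$ and $f$. Call its matrix $M(z)$. A *witness of size $r$* for $(e,f)$ consists of legal sets $Z_g$ $(g\in E)$ and vectors $z_g$ supported in $Z_g$ $(g\in H)$, such that

$$|Z_e|=|Z_f|=r\quad\text{and the submatrix } M(z)[Z_e,Z_f]\text{ is nonsingular.}$$

The *rank* $K_{ef}=K_{fe}$ is the largest size of a witness. The *rank graph* is the complete graph on $E$ with these labels.

*Example 1.* Count the tuples of $R(a)\bowtie S(a,b)\bowtie V(b)$ over large domains, where $|R|\le n$ and $|S|,|V|\le N$, with $1\le n\le N$. Then $K_{RS}=K_{RV}=n$. Also $K_{SV}=N$: put a single value $a_0$ in $R$, and take rows $(a_0,b)$ and columns $b$ for $N$ values of $b$.

If $a$ is declared a key of $S$, then $K_{SV}$ drops to $n$. A legal set of rows now has distinct values of $a$, and a row is zero unless its value occurs in $R$.

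THEOREM 1. *There is a number $C=c\cdot2^{O(d^2\log(d+1))}$ such that every join-aggregate query on $d$ fragments, each with at most $c$ counting constraints, has a deterministic static schedule with the following properties in every network and under every allocation.*

1. *With shortest-path routing, its total transmission cost is at most $C$ times that of any dynamic schedule. Both its cost and the optimal cost are within a factor $C$ of*
$$\sum_{g<h}K_{gh}\operatorname{dist}(g,h).$$
2. *With quickest routing of each transmission, its response time is at most $C$ times that of any dynamic schedule.*

The proof is completed at the end of Section 5.

## 4. CONSTRUCTION OF THE STATIC SCHEDULE

The schedule looks for a weakly coupled pair of virtual sites. The size $r$ of a witness for that pair is an amount that *all* pairs can afford to exchange. The query is then rewritten as a bounded number of subqueries, each of which has one argument of size $O(r)$. That argument is broadcast, its owner drops out, and the remaining virtual sites repeat the process.

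### 4.1 Tasks and Saturated Witnesses

A *task* consists of a nonempty set $L\subseteq E$ of *active* virtual sites, an output position $o\in E$, a legal set $X_g$ for each $g\in E$, and a vector $x_g$ supported in $X_g$ for each $g\ne o$. The *argument* of $g$ is $(X_g,x_g)$, or just $X_o$ if $g=o$. The *answer* is the vector indexed by $t\in X_o$ obtained by evaluating $T$ with $1_t$ in position $o$ and $x_g$ in the other positions. We require:

(T1) Every active site knows $L$, $o$, its own argument, and the arguments of all inactive sites.

(T2) If $o$ is inactive, then $|X_o|\le cK_{gh}$ for all distinct $g,h\in L$.

The answer has to be delivered to $o$ if $o$ is active, and to all active sites otherwise. The query itself is the task with $L=E$, $o=0$, $X_0=U_0$, and $X_g$ the support of $x_g$.

A set is *admissible* for $g$ if it is legal and, in case $g$ is inactive, contained in $X_g$. By (T1), all active sites know which sets are admissible. Given an admissible $Z_g$, a tuple $t$ is *free* if $Z_g\cup\{t\}$ is admissible, and *blocked* otherwise.

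For active $e\ne f$, procedure *saturate* builds a witness. It starts with $r=0$, empty sets, and zero vectors. It then searches, in a fixed order, for free tuples $t_g$ $(g\in E)$ and scalars $\varepsilon_g\in\{0,\dots,r+1\}$ $(g\in H)$ such that

$$\det M\big((z_g+\varepsilon_g1_{t_g})_{g\in H}\big)\big[(Z_e,t_e),(Z_f,t_f)\big]\ne0. \tag{1}$$

Here $t_e$ is appended as an extra row and $t_f$ as an extra column, so (1) forces $t_e\notin Z_e$ and $t_f\notin Z_f$. If the search succeeds, each $t_g$ is added to $Z_g$, each $z_g$ is replaced by $z_g+\varepsilon_g1_{t_g}$, and $r$ increases by one. When it fails, the witness is *saturated*.

At all times the sets are admissible and $|Z_g|\le r$. The procedure uses no private information, so all active sites obtain the same witness without communication.

Split $X_g$ into its free tuples $X_g^+$ and its blocked tuples $X_g^-$.

LEMMA 1. *If $g$ is inactive, $X_g^-$ is empty. If $g$ is active, $|X_g^-|\le cr$.*

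PROOF. For inactive $g$, all subsets of $X_g$ are admissible and $Z_g\subseteq X_g$. For active $g$, a blocked tuple lies in a group that $Z_g$ has filled to its bound. Since $X_g$ is legal, it has no more tuples in such a group than $Z_g$ has. Each constraint therefore blocks at most $|Z_g|\le r$ tuples of $X_g$. □

For the free tuples we use an identity. Let $(x_g)_{g\in E}$ be any vectors. For $S\subseteq H$, let $M_S$ be the matrix obtained with $x_g$ in the positions of $S$ and $z_g$ in those of $H\setminus S$. Put

$$u_S=x_e^{\mathsf T}M_S[U_e,Z_f],\qquad A_S=M_S[Z_e,Z_f],\qquad v_S=M_S[Z_e,U_f]\,x_f,\qquad B=A_\emptyset^{-1}.$$

The matrix $B$ depends only on the witness.

LEMMA 2. *If the witness is saturated, $r\ge1$, and every $x_g$ is supported on free tuples, then*

$$T(x_0,\dots,x_d)=\sum_{j=0}^{d-1}(-1)^j\sum u_{S_0}\,B\,A_{S_1}B\cdots A_{S_j}B\,v_{S_{j+1}}. \tag{2}$$

*The inner sum is over all ordered partitions $(S_0,\dots,S_{j+1})$ of $H$ in which only $S_0$ and $S_{j+1}$ may be empty. For a saturated witness with $r=0$, the left side is zero.*

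PROOF. Both sides are linear in each $x_g$, so we may assume $x_g=1_{t_g}$ with $t_g$ free. If $r=0$, the failure of (1) with all $\varepsilon_g=1$ says that $T(t_0,\dots,t_d)=0$.

Let $r\ge1$. The determinant in (1) is a polynomial of degree at most $r+1$ in each $\varepsilon_g$. By saturation it vanishes on $\{0,\dots,r+1\}^H$. These $r+2$ values are distinct in $\mathbb F$, because $r\le2^w$. Hence it is the zero polynomial.

Now compute in the commutative ring $\mathbb F[\varepsilon_g:g\in H]/(\varepsilon_g^2:g\in H)$. Write $\varepsilon^S=\prod_{g\in S}\varepsilon_g$. The matrix in (1) is

$$\begin{pmatrix}A&v\\u&m\end{pmatrix},$$

where $A=\sum_S\varepsilon^SA_S$, $u=\sum_S\varepsilon^Su_S$, $v=\sum_S\varepsilon^Sv_S$, and $m=\sum_S\varepsilon^Sx_e^{\mathsf T}M_Sx_f$.

Since $|H|=d-1$, a product of $d$ ring elements without constant term is zero. So $A$ is invertible, with

$$A^{-1}=\sum_{j=0}^{d-1}(-1)^jB\big((A-A_\emptyset)B\big)^j.$$

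The determinant equals $\det A\cdot(m-uA^{-1}v)$, and $\det A$ is a unit. Thus $m=uA^{-1}v$. Comparing the coefficients of $\varepsilon^H$ gives (2). □

### 4.2 Algorithm *evaluate*

The algorithm is shown in Figure 1. To *delegate a subtask without $g$* means three steps:

1. Site $g$ sends its argument in the subtask to all of $L\setminus\{g\}$.
2. These sites carry out the subtask recursively, with active set $L\setminus\{g\}$.
3. If the output position of the subtask is not in $L\setminus\{g\}$, the first of them forwards the answer to $g$.

```
proc evaluate(task with active set L):
begin
  if |L| = 1 then compute the answer locally; return fi;
  apply saturate to every pair in L;
  keep a pair (e, f) whose witness has the smallest size r;
  if r = 0 then the answer is zero; return fi;
  for each g in L
  do delegate, without g, the box whose first blocked position is g od;
  for each product in (2), formed from the free parts
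  do evaluate it from both ends, delegating each factor without e or f od;
  add up the answers, with the signs of (2)
end
```

Fig. 1. Algorithm *evaluate*.

THEOREM 2. *Algorithm evaluate gives a static schedule with at most $4(d+1)^{d(d+1)}$ phases, in each of which every virtual site $g$ sends $(4d+4)cK_{gh}$ words to every other virtual site $h$.*

PROOF. We show by induction on $|L|$ that every task is carried out, and that every message from $g$ to $h$ concerns at most $cK_{gh}$ tuples. If $|L|=1$, the active site knows all arguments by (T1).

Let $|L|\ge2$. Every active pair has a witness at least as large as the chosen one. Hence

$$r\le K_{gh}\qquad\text{for all distinct }g,h\in L. \tag{3}$$

If $r=0$, all tuples of the sets $X_g$ are free, and the answer is zero by Lemma 2. Nothing is sent. Assume $r\ge1$.

*The blocked tuples.* By Lemma 1, the product $\prod_gX_g$ is the disjoint union of $\prod_gX_g^+$ and the boxes

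$$\prod_{h<g}X_h^+\ \times\ X_g^-\ \times\ \prod_{h>g}X_h,\qquad g\in L.$$

Each site can restrict its own argument to any of these parts. By multilinearity the answer is the sum of the answers for the parts, extended by zeros. In the box belonging to $g$, the argument of $g$ has at most $cr$ tuples. This box is delegated without $g$.

*The free tuples.* Restrict all arguments to $X_g^+$, and treat $x_o$ as a vector of indeterminates on $X_o^+$. We need the coefficients of the linear form (2) in $x_o$. Write one of its products as

$$P_0\,B\,P_1\,B\cdots B\,P_{j+1}.$$

Exactly one factor $P_i$ involves $x_o$. The matrices $A_S$ with $S\neq\emptyset$ are never computed. They are only multiplied by vectors.

The factors to the left of $P_i$ are handled from left to right. The row vector $P_0$ is the answer to a subtask with output position $f$ and output set $Z_f$. Multiplying it by $B$ gives a row vector $\lambda$ indexed by $Z_e$. The next vector $\lambda A_{S_1}$ is again such an answer, now with argument $(Z_e,\lambda)$ in position $e$, and so on. In the subtask for a factor with index set $S$, position $g\in H$ has argument $(X_g^+,x_g)$ if $g\in S$, and $(Z_g,z_g)$ otherwise. All these subtasks are delegated without $f$, and their answers become known to all of $L$.

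Symmetrically, the factors to the right of $P_i$ are handled from right to left. Their subtasks have output position $e$ and output set $Z_e$, and are delegated without $e$.

What remains is $P_i$, multiplied on the left by a commonly known vector on $Z_e$ if $i>0$, and on the right by a commonly known vector on $Z_f$ if $i\le j$. This is a subtask with output position $o$ and output set $X_o^+$. If $i\le j$, it is delegated without $f$, whose argument is the vector on $Z_f$. Otherwise it is delegated without $e$, whose argument is the vector on $Z_e$.

*The subtasks satisfy the requirements.* Each set used is some $Z_g$ or a subset of some $X_g$, and so is legal. The arguments of previously inactive sites come from their old arguments or from the witness. Together with the first step of delegation, this gives (T1).

The departing site always has an argument of at most $cr$ tuples. If it is the output position, (T2) follows from (3). Any other inactive output position is $o$ itself, and then (T2) is inherited.

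The same two facts bound the messages of the first and third steps by $cK_{gh}$ tuples. Every contribution to the answer reaches $o$ if $o\in L$, and all of $L$ otherwise. This completes the induction.

*The timetable.* There are at most $d(d+1)^{d-1}$ products in (2), each with at most $d+1$ factors, and at most $d+1$ boxes. A task thus has at most $\beta=(d+1)^{d+1}$ subtasks. Reserve $n_\ell$ phases for a task with $\ell$ active sites, where $n_1=0$ and $n_\ell=\beta(n_{\ell-1}+2)$. Then $n_{d+1}\le4\beta^d$.

A tuple with its value takes $4d+2$ words, and two more words give the number of tuples in a message. No message passes between $g$ and $h$ if $K_{gh}=0$. Padding all other messages, including absent ones, to $(4d+4)cK_{gh}$ words makes the list of transmissions fixed. □

## 5. LOWER BOUNDS FOR DYNAMIC SCHEDULES

We now show that every edge of the rank graph has to be paid for. First we pass from databases to vectors over $\mathbb F$.

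LEMMA 3. *There is a number $\rho=2^{O(d\log(d+1))}$ with the following property. Let each site $\sigma(g)$, $g\in E$, hold a vector $x_g$ over $\mathbb F$ with legal support. After $\rho$ runs of any dynamic schedule on legal databases, and with no other communication, the result site can output $T(x_0,\dots,x_d)$ with error probability at most $1/10$.*

PROOF. Each site expands its vector in base $2^w$. This gives $4d+1$ annotations with legal supports. Run the schedule on all $(4d+1)^d$ combinations, repeating each $O(d\log(d+1))$ times and taking the majority result. By multilinearity the result site can combine these results modulo $p$. It then takes the inner product with $x_0$. □

The next lemma is the familiar discrepancy bound for the inner product; compare [8].

LEMMA 4. *Let $A$ be a nonsingular $K\times K$ matrix over $\mathbb F$, with $K\ge1$. Suppose $n$ disjoint rectangles in $\mathbb F^K\times\mathbb F^K$ are given. On each, a guess for $a^{\mathsf T}Ab$ is made that depends only on $a$ or only on $b$. If the guesses are correct for at least $\frac45p^{2K}$ pairs in total, then $n\ge2^{2wK}$.*

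PROOF. Let $\omega=\exp(2\pi i/p)$. For $j\ne0$, the matrix with entries $\omega^{j\,a^{\mathsf T}Ab}$ has orthogonal rows and operator norm $p^{K/2}$. So on a rectangle $X\times Y$ with guess $\varphi$,

$$\Big|\sum_{a\in X,\,b\in Y}\omega^{j(a^{\mathsf T}Ab-\varphi)}\Big|\le\sqrt{p^K|X||Y|}.$$

Averaging over $j\in\mathbb F$ shows that the guess is correct on at most $|X||Y|/p+\sqrt{p^K|X||Y|}$ pairs. Summing over the rectangles and applying the Cauchy–Schwarz inequality gives $\frac45\le\frac1p+\sqrt{n/p^K}$. Thus $n\ge p^K/4\ge2^{2wK}$. □

THEOREM 3. *For all distinct $e,f\in E$, every dynamic schedule has total transmission cost at least $K_{ef}\operatorname{dist}(e,f)/(40\rho)$.*

PROOF. Let $K=K_{ef}$ and $\delta=\operatorname{dist}(e,f)$, and assume both are positive. Let $\gamma$ be the cost of the schedule. Take a witness of size $K$, with nonsingular matrix $A$.

Fix $x_g=z_g$ for $g\in H$. Let $x_e=a$ and $x_f=b$ be independent uniformly random vectors on $Z_e$ and $Z_f$. The runs of Lemma 3 compute $a^{\mathsf T}Ab$ at expected cost at most $\rho\gamma$.

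For $0\le\theta<\delta$, let $W_\theta$ be the set of sites within distance $\theta$ of $\sigma(e)$. A link crosses the boundary of $W_\theta$ for a set of values $\theta$ of measure at most its length. Hence for some $\theta$ the expected number of words crossing the boundary is at most $\rho\gamma/\delta$.

Put $m=\lfloor10\rho\gamma/\delta\rfloor$. By Markov's inequality, with probability at least $4/5$ the output is correct and at most $m$ words cross. Fix the random bits so that this holds for at least $4/5$ of the pairs $(a,b)$.

The *transcript* lists the crossing words, each tagged with its run, round, sender, and receiver. As $w$ is large, $\rho\le2^w$, so there are at most $2^{7w}$ possible entries. There are therefore at most $2^{8wm}$ transcripts of length at most $m$.

In each round, the sites in $W_\theta$ act on $a$ and the earlier transcript, and the other sites act on $b$ and the earlier transcript. By induction on the rounds, the pairs with a given transcript form a rectangle. On it, the output depends only on $a$ or only on $b$. Lemma 4 gives $m\ge K/4$, and the theorem follows. □

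THEOREM 4. *If a dynamic schedule has response time $\tau$, then for all distinct $e,f\in E$ it is possible to route $K_{ef}$ words from $\sigma(e)$ to $\sigma(f)$ in $16\rho\tau$ rounds.*

The proof is given in the Appendix.

PROOF OF THEOREM 1. Let $\Sigma=\sum_{g<h}K_{gh}\operatorname{dist}(g,h)$. The schedule of Theorem 2 costs at most $c\cdot2^{O(d^2\log(d+1))}\Sigma$. By Theorem 3, applied to the largest term of $\Sigma$, every dynamic schedule costs at least $\Sigma/(40\rho(d+1)^2)$. For large $w$ the static schedule respects the limit on rounds, so it is itself a dynamic schedule. This proves the first statement.

For the second, carry out the transmissions one after another. By Theorem 4, each needs at most $(4d+4)c\cdot16\rho\tau$ rounds, and their number is $2^{O(d^2\log(d+1))}$. □

If the stored annotations are restricted to 0 and 1, Lemma 3 can be applied with binary digits. Then $\rho=(dw)^{O(d)}$, which is still at most $2^w$ for large $w$. Theorem 1 then holds with this additional factor, which is polylogarithmic in the bound $2^w$ on the universes.

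## 6. OTHER CLASSES OF QUERIES

### 6.1 Unions and Self-Joins

A query over horizontally split relations is a sum of join-aggregate queries, and a self-join is not linear in its fragment. Both are *polynomial queries*: each $y(t_0)$ is a polynomial of total degree at most $d$ in the annotations of at most $d$ fragments, with integer coefficients of absolute value at most $2^w$.

THEOREM 5. *Consider a polynomial query. Suppose that every fragment in which its degree exceeds one is unconstrained or has only a cardinality bound $N_g\ge d$. Then Theorem 1 holds for this query, with suitable labels $K_{gh}$ and a factor depending only on $d$ and $c$.*

PROOF. We have $|y(t_0)|\le(d+1)^d2^{(2d+1)w}<p/2$, so we may again compute in $\mathbb F$. Write the query as $Q=\sum_\alpha Q_\alpha$, where $Q_\alpha$ is homogeneous of degree $\alpha_g$ in $x_g$. The constant term needs no communication.

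For each other nonzero $Q_\alpha$, create positions $1,\dots,s$, where $s=\sum_g\alpha_g\le d$. Assign $\alpha_g$ of them to fragment $g$, with its universe and constraints. For vectors $v_1,\dots,v_s$ put

$$x_g(\lambda)=\sum_{i\text{ assigned to }g}\lambda_iv_i,$$

and let $T_\alpha(v_1,\dots,v_s)$ be the coefficient of $\lambda_1\cdots\lambda_s$ in $Q(x(\lambda))$. This is multilinear. Substituting $x_g$ in all positions assigned to $g$ gives $(\prod_g\alpha_g!)\,Q_\alpha(x)$, and the factorials are invertible in $\mathbb F$.

The proof of Theorem 2 applies to any table over $\mathbb F$. Run it for every $T_\alpha$, letting each fragment act for all its positions. This is a static schedule for $Q$. Let $K_{gh}$ be the sum, over all $\alpha$, of the ranks between positions of $g$ and positions of $h$. The number of summands is bounded in terms of $d$.

Theorems 3 and 4 use the dynamic schedule only through Lemma 3. It therefore remains to evaluate $T_\alpha$ with a bounded number of runs of a schedule for $Q$.

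By multilinearity we may replace each $v_i$ by its digits in base $2^{\lfloor w/2\rfloor}$. If its fragment has $\alpha_g\ge2$ and a bound $N_g$, we may also split it into at most $2d$ pieces of at most $\lfloor N_g/d\rfloor$ tuples. By interpolation, $T_\alpha$ is a fixed linear combination of the values $Q(x(\lambda))$ with $\lambda\in\{0,\dots,d\}^s$. Each $x_g(\lambda)$ can be formed locally, has legal support, and has entries at most $d^22^{w/2}<2^w$. Repetition reduces the error as before. □

The construction also gives a converse to Abelson's lower bound [1] when the degree is bounded.

COROLLARY 1. *Let $P(x,y)$ be a real polynomial of degree at most $d$ whose matrix $(\partial^2P/\partial x_i\partial y_j)$ has rank at most $r$ everywhere. Two processors holding $x$ and $y$ can evaluate $P$ by exchanging $O_d(r+1)$ real numbers, each a polynomial in the sender's input and the earlier messages.*

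PROOF. Use the preceding construction over the reals, with no constraints, $|U_0|=1$, and $X_g=U_g$ initially. No tuple is blocked, and all sets and witnesses are independent of the inputs. Only the values have to be sent, and they are polynomials as required.

For positions $e$ of $x$ and $f$ of $y$, interpolation expresses $M(z)$ as a linear combination of at most $(d+1)^d$ values of the mixed Hessian. Hence $K_{ef}\le(d+1)^dr$. Also $K_{0g}\le1$. □

### 6.2 A Query Without a Good Static Schedule

Some restriction on the query language is necessary.

*Example 2.* Take three unconstrained fragments over a universe of $N$ tuples. The query returns $\sum_tx_1(t)x_2(t)$ if $x_2=x_3$, and 0 otherwise. There are two sites at distance one, and fragment 1 is at the result site.

If exactly one of fragments 2 and 3 is remote, a random fingerprint of one word tests their equality, and the sum is computed locally. If both are remote, Theorem 3 applied to the inputs with $x_2=x_3$ gives a cost of $\Omega(N)$.

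A transmission of a static schedule that crosses the link in the last allocation also crosses it in one of the first two. So every static schedule, even a randomized one, is worse than the optimum by a factor $\Omega(N)$ under one of them.

## 7. CHOOSING THE ALLOCATION AND THE SCHEDULES TOGETHER

A *workload* consists of queries and updates over any number of fragments, each of which is read by some query. A query has a frequency and a result site. An update has a fragment, a site of origin, and a volume per unit of time. It is sent to all copies of the fragment, and costs its volume times the length of a shortest tree connecting these copies and its origin. On a *uniform* network, which is a complete graph with unit lengths, this is the cost of a forking graph in [2].

A *design* gives each fragment a set of copies. It also gives each query one copy of each of its fragments, and an arbitrary dynamic schedule. Its cost is the cost of the updates plus the total transmission costs of the queries, weighted by frequency.

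THEOREM 6. *Suppose that all queries satisfy the assumptions of Theorem 1 or Theorem 5 for fixed $d$ and $c$, and that their rank graphs are given. In polynomial time one can choose the copies, and the copy read by each query, so that with the static schedules the cost is*

1. *at most $O_{d,c}(1)$ times that of the best design, on tree networks and uniform networks;*
2. *at most $O_{d,c}(\log k)$ times that of the best design in expectation, on arbitrary networks with $k\ge2$ sites.*

PROOF. Form a hypergraph with a fixed node for each site and a movable node for each pair of a query and a fragment that it reads. Include the rank graph of each query, multiplied by its frequency, with virtual site 0 at the result site. For each update include a hyperedge, weighted by its volume, that contains its origin and all nodes of its fragment.

The cost of a placement of the nodes is the weighted sum of the lengths of shortest trees connecting the hyperedges. Copies that no query reads can be deleted from a design. By Theorems 1 and 5 it therefore suffices to approximate the best placement.

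On a tree the best placement can be found by minimum cuts, in the manner of [17]. Root the tree. Let $h(Y)$ be the weight of the hyperedges split by a node set $Y$. A placement costs the sum, over the links, of the length of the link times the value of $h$ on the nodes below it.

For each link $\ell$, consider the node sets whose fixed nodes are exactly the sites below $\ell$. Let $Y_\ell$ be the smallest of those that minimize $h$. It is found by one minimum cut computation. The function $h$ satisfies

$$h(Y)+h(Y')\ge h(Y\cap Y')+h(Y\cup Y'),\qquad h(Y)+h(Y')\ge h(Y\setminus Y')+h(Y'\setminus Y).$$

If $\ell$ is below $\ell'$, the first inequality shows that $Y_\ell\cap Y_{\ell'}$ is also a minimizer for $\ell$, so $Y_\ell\subseteq Y_{\ell'}$. If neither is below the other, the second shows in the same way that the two sets are disjoint. Hence the links whose sets contain a given node form a path from the root. Placing each node at the end of its path minimizes all terms at once.

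A uniform network is replaced by a star centered at one of its sites. This changes the length of a connecting tree by a factor between 1 and 2.

For an arbitrary network one can sample, in polynomial time, a tree on the sites that shortens no distance and stretches each distance by $O(\log k)$ in expectation [11, 13]. The same bounds then hold for connecting trees. The best placement on the sampled tree proves the second statement. □

The rank graph of a query is needed only once, whatever the network and the rest of the workload. We do not know how to compute it efficiently for arbitrary predicates, but for common queries it has a closed form.

*Example 3.* Count the tuples of a natural join in which the incidence graph of relations and attributes is a tree, as in chain, star, and snowflake queries. Assume only cardinality bounds $N_g\ge1$, and domains with at least $\max_gN_g$ values. Then $K_{0g}=1$. For two relations $e$ and $f$, the rank $K_{ef}$ is the least $N_g$ among the relations $g$ that contain an attribute on the path from $e$ to $f$.

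The upper bound is immediate for $g\in\{e,f\}$. For any other such $g$, the attribute separates $e$ from $f$. So $M(z)$ is a sum of matrices of rank at most one, one for each value of that attribute in the support of $z_g$. For the lower bound, let all attributes on the path take a common value, ranging over as many values as the least $N_g$, and hold the other attributes constant. This gives an identity submatrix.

## SUMMARY

For join-aggregate queries under bag semantics, with counting constraints on the fragments, a single deterministic static schedule has been shown to be optimal up to a constant factor in every network and under every allocation. This holds for worst-case total transmission cost and for response time, and the constant depends only on $d$ and $c$. The rank graph can therefore replace repeated query optimization when an allocation is chosen. Given the rank graphs, allocation and query processing can be optimized together with a proven guarantee.

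Three cases are not covered: results with duplicates removed, constraints relating different fragments, and schedules that read several copies of one fragment. It also remains open whether the factor can be made polynomial in $d$.

## APPENDIX: Proof of Theorem 4

The simulation below is that of [6], adapted to our model. Assume $K=K_{ef}\ge1$ and $\sigma(e)\ne\sigma(f)$. Choose the inputs as in Theorem 3, and perform the runs of Lemma 3 consecutively, in $\tau'=\rho\tau$ rounds. Fix the random bits so that the output is correct for at least $9/10$ of the pairs $(a,b)$.

Let $\Phi$ be the largest number of words that can be routed from $\sigma(e)$ to $\sigma(f)$ in $2\tau'$ rounds. It is the maximum flow from $(\sigma(e),0)$ to $(\sigma(f),2\tau')$ in the following graph. There is a node $(v,i)$ for each site $v$ and each $0\le i\le2\tau'$. There are arcs $(v,i)\to(v,i+1)$ of infinite capacity, and arcs $(u,i)\to(v,i+1)$ with the capacity of the link $uv$.

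Take a minimum cut. Let $\pi(v)$ be the first $i$ with $(v,i)$ on the source side, or $2\tau'+1$ if there is none. Then $\pi(\sigma(e))=0$, $\pi(\sigma(f))=2\tau'+1$, and

$$\Phi=\sum_{\text{links }uv}\operatorname{cap}(uv)\,\max\{|\pi(u)-\pi(v)|-1,\,0\}.$$

Two parties now simulate the network. The first knows $a$ and maintains the state of site $v$ after $i$ rounds whenever $\pi(v)\le2\tau'-i$. The second knows $b$ and maintains it whenever $\pi(v)>i$. Both can initialize their states. For $i\le\tau'$, every state is maintained by at least one party.

To advance $v$ from round $i$ to round $i+1$, the first party lacks the message from a neighbor $u$ only if

$$2\tau'-\pi(u)<i\le2\tau'-\pi(v)-1.$$

The second lacks it only if $\pi(u)\le i\le\pi(v)-2$. In either case the other party maintains $u$ and supplies the message. By the formula for $\Phi$, each party receives at most $\Phi$ words.

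With the tags used in Theorem 3, there are at most $2^{16w\Phi}$ transcripts. Each determines a rectangle of inputs. One of the parties maintains the final state of the result site, so on a rectangle the output depends only on $a$ or only on $b$. Lemma 4 gives $\Phi\ge K/8$. Repeating the routing eight times delivers $K$ words in $16\rho\tau$ rounds. □
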